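# CLUSTER EXTRACTION IN METRIC MEASURE SPACES BY MAJORITY VOTE

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy pairwise similarities determine a large, tight cluster around every sampled point of a metric measure space, provided that small balls have enough mass and the link is monotone and locally bi-Lipschitz. Existing proofs of this theorem build rough clusters, purify them twice, and run the construction at two scales. We give a short proof with one scale and no purification. A small block of vertices tests whether two given vertices are close, independent blocks vote, and a greedy pass turns the votes into clusters. The argument gives the full theorem, including its sample-size condition, superpolynomial confidence, and running time. It also returns no more clusters than the reciprocal of the guaranteed ball mass.

## 1 Introduction

In a latent-distance model, each vertex $v$ carries a hidden point $X_v$, and each edge reports a noisy function of the distance between its endpoints. Averaging removes the noise once many vertices near each $X_v$ have been found. The main theorem of Anonymous (2027, Theorem 3.1), which we call the *source paper*, finds such vertices when the only geometric assumption is a lower bound on the mass of balls. Huang et al. (2026a) prove a closely related theorem by the same route.

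That route is long for two reasons. First, a set with high internal similarity can contain outliers, and two refinement passes are spent removing them. Second, the outliers may lie where the link is not Lipschitz. This causes a square-root loss, which is repaired by a preliminary run at a coarser scale.

Both difficulties disappear if we ask only whether two vertices are near or far. The drop of the link from its value at zero is comparable to a truncated metric at *all* distances. Averages of that metric satisfy the triangle inequality, with or without outliers. Hence two vertices that are both highly similar to one set are close to each other. Our proof runs: truncated metric $\Rightarrow$ two-point test $\Rightarrow$ majority vote $\Rightarrow$ clusters.

**Central question.** Can exact clusters be extracted, at the same statistical and computational cost, without ever cleaning an approximate one?

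**Contributions.** We show that they can.

1. **One inequality handles the local link.** It replaces the second scale, the certificate built there, and the distinction between two extraction routes.
2. **One test replaces both refinements.** The test is analyzed for a single pair of vertices, and repetition makes it correct for all pairs.
3. **The full guarantee is retained.** The confidence level is a free parameter, and the number of clusters is at most $1/\phi(r)$, where $\phi(r)$ bounds the mass of radius-$r$ balls from below.

**Paper organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 gives the algorithm. Sections 5–7 compare the proofs, credit earlier ideas, and list open questions. Appendices A–C complete the proof of the theorem, quoting only the binomial Chernoff bound. Appendix D deduces distance estimates.

## 2 Problem formulation and testing principle

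### 2.1 Observation model and assumptions

Let $(\mathcal M,d,\mu)$ be a metric probability space of finite diameter with $\mathcal M=\operatorname{supp}\mu$. Let $X=(X_1,\dots,X_n)$, $n\ge2$, be independent samples from $\mu$. For $u\ne v$ we observe
$$Z_{uv}=Z_{vu}=B_{uv}\widetilde Z_{uv},$$
and we set $Z_{uu}=0$. Conditionally on $X$, the variables $Z_{uv}$ with $u<v$ are independent, $\widetilde Z_{uv}-p(d(X_u,X_v))$ is centered and $\sigma$-subgaussian, and $B_{uv}\sim\operatorname{Bernoulli}(s)$ is independent of $\widetilde Z_{uv}$.

The link $p$ is non-increasing, with $|p|\le M_p$. As in the source paper, we assume
$$\mu(B(x,r))\ge\phi(r)\qquad(x\in\mathcal M,\ 0<r\le r_\mu),\tag{1}$$
$$\ell_p|t-t'|\le|p(t)-p(t')|\le L_p|t-t'|\qquad(t,t'\in[0,r_p]).\tag{2}$$

Constants, including those used by the algorithm, depend only on $\ell_p,L_p,r_p,M_p,\sigma$. The extraction algorithm knows $s$ and $\phi$, but not $p$. Running time counts arithmetic operations and look-ups of entries of $Z$. Throughout, we fix $0<r\le\min\{1,r_\mu\}$ and write $q:=\phi(r)>0$.

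### 2.2 Truncated geometry

For nonempty $A,A'\subseteq[n]$, define averages over all of $A\times A'$, including the diagonal:
$$\rho(A,A'):=\frac1{|A||A'|}\sum_{a,a'}\min\{d(X_a,X_{a'}),r_p\},\qquad P(A,A'):=\frac1{|A||A'|}\sum_{a,a'}p(d(X_a,X_{a'})).$$
We write $v$ for the singleton $\{v\}$. The proof uses three geometric facts.

**Comparison.** Put $L:=\max\{L_p,2M_p/r_p\}$. Then
$$\ell_p\,\rho(A,A')\le p(0)-P(A,A')\le L\,\rho(A,A').\tag{3}$$
It suffices to check a single pair at distance $t$. For $t\le r_p$, use (2). For $t>r_p$, monotonicity gives $\ell_pr_p\le p(0)-p(t)\le2M_p\le Lr_p$.

**Triangle inequality.** Since $\min\{d,r_p\}$ is a metric, averaging over $A\times A'\times A''$ gives
$$\rho(A,A'')\le\rho(A,A')+\rho(A',A'').\tag{4}$$

**Packing.** Disjoint radius-$r$ balls each have mass at least $q$. Therefore
$$\text{at most }\lfloor1/q\rfloor\text{ points can have all pairwise distances greater than }2r.\tag{5}$$

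### 2.3 Observable averages

The empirical counterpart of $P$ is
$$N(A,A'):=\frac1{s|A||A'|}\sum_{a\in A,\ a'\in A'}Z_{aa'}.$$
Call the pair $(A,A')$ *accurate* if $|N(A,A')-P(A,A')|\le r$. The following standard Bernstein-type estimate is proved in Appendix A.

**Lemma 2.1 (Concentration).** *There is a constant $\kappa\ge\max\{16,M_p\}$ such that, for fixed nonempty sets $A,A'$ with $|A'|\ge2M_p/r$,*
$$\Pr\{(A,A')\text{ is not accurate}\mid X\}\le2\exp(-sr^2|A||A'|/\kappa).$$

## 3 Guarantees

### 3.1 From clusters to distances

**Theorem 3.1 (Cluster extraction).** *Assume (1) and (2). There is a constant $C$ with the following property. Let $0<r\le\min\{1,r_\mu,r_p/C\}$ and $h\ge\log n$, and suppose that*
$$sn\phi(r)r^2\ge Ch.\tag{6}$$
*With probability at least $1-2e^{-h}$, the algorithm of Section 4 returns, for every $v\in[n]$, a set $U_v$ such that*
$$v\in U_v,\qquad \{X_u:u\in U_v\}\subseteq B(X_v,Cr),\qquad|U_v|\ge n\phi(r)/4.$$
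*It returns at most $\lfloor1/\phi(r)\rfloor$ distinct sets and runs in time*
$$O\!\left(\exp\left\{C\,\frac{\log^2(1/\phi(r))}{sr^2}\right\}nh\right).\tag{7}$$

**Corollary 3.2 (Distance denoising).** *If, in addition, $p$ is known, there are estimates $\widehat d$ such that, with probability at least $1-4e^{-h}$,*
$$\max_{v,w}\left|\widehat d(v,w)-\min\{d(X_v,X_w),r_p\}\right|\le(2C+1/\ell_p)\,r.$$
*In particular, all distances are recovered to within $O(r)$ when $r_p\ge\operatorname{diam}\mathcal M$.*

### 3.2 Interpreting the parameters

Taking $h=\log^2n$ gives Theorem 3.1 of the source paper. Condition (6) becomes its scale condition, the failure probability is $2n^{-\log n}=n^{-\omega(1)}$, and (7) is its running time. Its bound on the number of clusters is the exponential in (7). This is at least $\lfloor1/q\rfloor$, because $\lfloor1/q\rfloor=1$ for $q>1/2$, while $C\log(1/q)\ge1$ for $q\le1/2$.

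Taking $h$ to be a fixed multiple of $\log n$ gives polynomial confidence under $sn\phi(r)r^2\gtrsim\log n$. This is the regime of Huang et al. (2026a, Theorem 1.1).

## 4 Algorithmic construction and proof logic

### 4.1 Parameters

If $q>1/2$, then (5) gives $\operatorname{diam}\mathcal M\le2r$, and returning $U_v=[n]$ proves the theorem. From now on, assume $q\le1/2$ and set
$$K:=\frac{2L+4}{\ell_p},\qquad R:=26K^3r,\qquad C:=\max\{53K^3,780\kappa\},$$
$$m:=\left\lceil\frac{30\kappa\log(1/q)}{sr^2}\right\rceil,\qquad b:=\left\lceil\frac{2m}q\right\rceil,\qquad T:=\left\lceil\frac h{\log(1/q)}\right\rceil.$$
Note that $K\ge1$ and $2R<Cr\le r_p$.

### 4.2 Testing one pair on one block

The test takes distinct vertices $v,w$ and a block $W\subseteq[n]\setminus\{v,w\}$ of size $b$.

1. **Calibrate.** Let $\widehat p$ be the maximum of $N(A,A)$ over the $m$-subsets $A$ of $W$. Define
$$D(A,A'):=\frac{\widehat p-N(A,A')+(2L+2)r}{\ell_p}.$$
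2. **Choose beacons.** Scan the $m$-subsets of $W$ in lexicographic order. Declare $A$ a *beacon* if $D(A,A)\le3Kr$ and $D(A,A')>9K^2r$ for every earlier beacon $A'$.
3. **Decide.** Accept if some beacon $A$ has $\max\{D(v,A),D(w,A)\}\le13K^3r$. Otherwise reject.

A decision *errs* if it rejects when $d(X_v,X_w)\le2r$, or accepts when $d(X_v,X_w)>R$. The block is *occupied* if at least $m$ of its vertices have latent points in $B(X_v,r)$.

**Lemma 4.1 (One-block test).** *Conditionally on any $X$ for which $W$ is occupied, the test errs with probability at most $q^{16}$.*

Step 2 is there to prevent overfitting. An average between two $m$-sets has $m^2$ terms, enough for a union bound over all such sets. An average from $v$ has only $m$ terms, so $v$ must be compared with a short list. Packing limits the list of beacons to $1/q$ entries.

### 4.3 Voting and clustering

To *vote* on a pair $\{v,w\}$, divide the first $Tb$ vertices of $[n]\setminus\{v,w\}$ into $T$ consecutive blocks of size $b$. Run the test on each block, and accept if more than half of the tests accept.

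To form clusters, repeat the following until every vertex is assigned:

> Take the first unassigned vertex $z$ as a *pivot*. Let $U$ consist of $z$ and all $w\ne z$, assigned or not, for which the vote on $\{z,w\}$ accepts. Assign $U_v:=U$ to every unassigned $v\in U$.

If a vertex remains unassigned after $\lfloor1/q\rfloor$ rounds, stop and report failure.

## 5 Comparison of the proofs

Table 1 lists the parts of the earlier argument that are no longer needed. The proof outline of Huang et al. (2026a) has the same two refinements and the same two-round bootstrap.

*Table 1: How each task is handled. References in the middle column are to the source paper.*

| Task | Source paper | This paper |
|---|---|---|
| Local link | Two routes, a coarse run, and a certificate (Appendices D, E, H) | Inequality (3) |
| Outliers | Two refinement passes (Appendix F) | Left in the beacons, which are never output |
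| Occupancy | Uniform over the space (Appendix B.1) | Binomial tails at sampled points |
| Independence | Seven blocks with rotating roles (Appendix H) | The same test on disjoint blocks |
| Parameters | A hierarchy of constants and implicit working sizes (Appendices A, G, I) | The formulas in Section 4.1 |

Voting also supplies the stated confidence. The source paper bounds the failure probability of its discovery stage by $n_1^{-\omega(1)}$, where $n_1$ can be of order $\log\log n$ (its Lemma G.3). That estimate yields success probability $1-o(1)$, but not $1-n^{-\omega(1)}$. Here an individual block may fail with constant probability without harming the vote. We also use (1) only at radius $r$, so no comparison between $\phi(cr)$ and $\phi(r)$ is required.

## 6 Relation to prior work

The closest works are the source paper and Huang et al. (2026a). From them we take the search over subsets of a small block, the estimate of $p(0)$ by a maximal internal average, the choice of a center by averaging, and the reduction to a separated family. Steps 1 and 2 of the test are versions of these ideas, reproved in Appendix B. The lower inequality in (3) appears in the proof of the source paper's Lemma C.3. Our contribution is to use the two-sided comparison in place of additive approximation of the link, and to reduce extraction to a repeated two-point test.

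The remaining ingredients also have precedents. Bounding a distance through a common beacon is the triangulation method studied by Kleinberg et al. (2009). Under stronger geometric assumptions, Fefferman et al. (2025) form clusters from a pairwise proximity statistic, and Huang et al. (2026b) obtain constant-factor distance estimates from coarse clusters. Mazumdar & Saha (2017) combine a heaviest-subgraph search with majority votes for discrete clusters. Amplification by repetition and greedy pivoting are standard; Airoldi et al. (2013) use the latter for graphons. Corollary 3.2 is the usual cluster-averaging argument, as in the source paper.

## 7 Open questions

1. For which shrinking scales can the two-point test be performed in polynomial time? It contains the only exhaustive search, so the computational question raised in both earlier papers can be studied for a single pair.
2. Can the cubic dependence of the cluster radius on $K$ be reduced with an equally short argument?

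## A Probability tools

We use the Chernoff bound in the following form (Mitzenmacher & Upfal, 2005, Chapter 4). If $S$ is binomial with mean at least $a$, then
$$\Pr\{S<a/2\}\le e^{-a/8}.\tag{8}$$

*Proof of Lemma 2.1.* Condition on $X$ and put $k=|A||A'|$. The mean of $N(A,A')$ differs from $P(A,A')$ only through the diagonal, by at most
$$M_p|A\cap A'|/k\le M_p/|A'|\le r/2.$$

Write $skN(A,A')=\sum_eY_e$, where $e$ ranges over at most $k$ unordered pairs and $Y_e$ is $Z_e$ or $2Z_e$. These variables are independent. Since $\widetilde Z_e$ is subgaussian with bounded mean, a sufficiently large constant $\kappa\ge\max\{16,M_p\}$ satisfies
$$\mathbb E\big[Y_e^2e^{|Y_e|}\big]\le s\,\mathbb E\big[4\widetilde Z_e^2e^{2|\widetilde Z_e|}\big]\le s\kappa/8.$$
The inequalities $e^y\le1+y+y^2e^{|y|}/2$ and $\log x\le x-1$ then give
$$\log\mathbb E\,e^{\lambda(Y_e-\mathbb EY_e)}\le\lambda^2s\kappa/16\qquad(|\lambda|\le1).$$
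Markov's inequality with $\lambda=\pm4r/\kappa$ yields
$$\Pr\Big\{\Big|\sum_e(Y_e-\mathbb EY_e)\Big|>skr/2\Big\}\le2e^{-skr^2/\kappa}.$$
Outside this event, the pair is accurate. $\square$

## B The one-block test

*Proof of Lemma 4.1.* Condition on $X$, and fix an $m$-set $A_*\subseteq W$ whose latent points lie in $B(X_v,r)$. Then $\rho(A_*,A_*)\le2r$. Since $m\ge20\kappa/r\ge2M_p/r$, Lemma 2.1 shows that a fixed pair $(A,A')$ with $|A'|=m$ is inaccurate with probability at most $2q^{30|A|}$.

**Calibration.** The number of $m$-subsets of $W$ is at most
$$(eb/m)^m\le(3e/q)^m\le q^{-5m}.\tag{9}$$
Thus all pairs of $m$-subsets are accurate, except with probability $2q^{-10m}q^{30m}\le2q^{20}$. Condition on any outcome of the edges inside $W$ for which they are all accurate. This fixes $\widehat p$ and the beacons.

By (3), every $A$ has $P(A,A)\le p(0)$, while $P(A_*,A_*)\ge p(0)-2Lr$. Hence
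$$p(0)-(2L+1)r\le\widehat p\le p(0)+r.$$
Substituting into the definition of $D$ and using (3) again gives
$$\rho(A,A')\le D(A,A')\le K\big(\rho(A,A')+r\big)\quad\text{for every accurate pair }(A,A').\tag{10}$$

**There are few beacons.** Each beacon $A$ has $\rho(A,A)\le3Kr$. By averaging, it has a member $a$ with $\rho(a,A)\le3Kr$; choose one as its center. If distinct beacons $A,A'$ had centers within distance $2r$, then (4) and (10) would give
$$D(A,A')\le K(3Kr+2r+3Kr+r)\le9K^2r,$$
contrary to Step 2. By (5), there are at most $1/q$ beacons.

The edges from $v$ and $w$ to $W$ are independent of those on which we have conditioned. So all pairs $(v,A)$ and $(w,A)$ with $A$ a beacon are accurate, except with probability $(2/q)\cdot2q^{30}=4q^{29}$. The two exceptional probabilities sum to at most $q^{16}$. It remains to show that the test does not err when these pairs are accurate.

**Far pairs are rejected.** If the test accepts through a beacon $A$, then (4) and (10) give
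$$\rho(v,w)\le D(v,A)+D(w,A)\le R.$$
Since $R<r_p$, this means $d(X_v,X_w)\le R$.

**Near pairs are accepted.** By (10), $D(A_*,A_*)\le3Kr$. So either $A_*$ is a beacon or an earlier beacon excluded it. In both cases, some beacon $A$ satisfies
$$\rho(A_*,A)\le D(A_*,A)\le9K^2r.$$
If $d(X_v,X_w)\le2r$, then each $u\in\{v,w\}$ has $\rho(u,A_*)\le3r$. Consequently,
$$D(u,A)\le K(3r+9K^2r+r)\le13K^3r,$$
and the test accepts. $\square$

## C Majority vote and proof of Theorem 3.1

The case $q>1/2$ was settled in Section 4.1, so let $q\le1/2$.

**The blocks fit.** Condition (6) gives $nq\ge Ch\ge4$. Hence $n\ge4$ and $\log(1/q)\le\log n\le h$. Bounding the ceilings in Section 4.1, we obtain
$$Tb\le\frac{2h}{\log(1/q)}\cdot\frac3q\cdot\frac{60\kappa\log(1/q)}{sr^2}=\frac{360\kappa h}{sqr^2}\le\frac n2\le n-2.$$

**No vote errs.** Fix $v\ne w$. If their vote errs, then at least $T/2$ of the tests err. So either at least $T/4$ blocks are unoccupied, or at least $T/4$ blocks are occupied and their tests err.

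Given $X_v$, the blocks are unoccupied independently. By (8), each is unoccupied with probability at most $e^{-m/4}\le q^{16}$. Given $X$, the tests read disjoint sets of edges and are therefore independent. By Lemma 4.1, each test on an occupied block errs with probability at most $q^{16}$.

A union bound over sets of blocks shows that each of the two alternatives has probability at most
$$2^T(q^{16})^{T/4}\le q^{3T}\le e^{-3h}.$$
There are at most $e^{2h}/2$ unordered pairs. With probability at least $1-e^{-h}$, none of their votes errs.

**Every sampled ball is populated.** Given $X_z$, the number of other vertices with latent points in $B(X_z,r)$ is binomial with mean at least $nq/2$. By (8), it is below $nq/4$ with probability at most $e^{-nq/16}\le e^{-2h}$. With probability at least $1-e^{-h}$, this happens for no $z$.

**The clusters are correct.** Assume both events. A vertex left unassigned after a round is more than $2r$ from every pivot chosen so far. By (5), all vertices are therefore assigned within $\lfloor1/q\rfloor$ rounds. By construction, $v\in U_v$.

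The cluster of a pivot $z$ contains every vertex with latent point in $B(X_z,r)$, so it has at least $nq/4$ members. All of its latent points are within $R$ of $X_z$, and hence within $2R<Cr$ of one another.

**Running time.** By (9), one test costs $O(m^2q^{-10m})=O(q^{-12m})$. The algorithm takes at most $n/q$ votes, each consisting of $T\le3h$ tests. The total cost is $O(q^{-13m}nh)$. Since
$$13m\log(1/q)\le\frac{780\kappa\log^2(1/q)}{sr^2},$$
this proves (7). $\square$

## D From clusters to distances

*Proof of Corollary 3.2.* Put $m'=\lceil3\kappa h/(sr^2)\rceil$. Then $m'\ge2M_p/r$, and (6) gives $m'\le nq/4$. By Lemma 2.1, all pairs of $m'$-subsets of $[n]$ are accurate, except with probability $2n^{2m'}e^{-3hm'}\le2e^{-h}$. Assume this event and the conclusion of Theorem 3.1.

Let $A_v$ consist of the first $m'$ members of $U_v$. Let $\psi$ clip its argument to $[p(r_p),p(0)]$ and then apply the inverse of $p|_{[0,r_p]}$. The map $\psi$ is monotone and $(1/\ell_p)$-Lipschitz, and $\psi(p(t))=\min\{t,r_p\}$. Define
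$$\widehat d(v,w):=\psi(N(A_v,A_w)).$$

For each $(a,a')\in A_v\times A_w$, the number $\psi(p(d(X_a,X_{a'})))=\rho(a,a')$ is within $2Cr$ of $\rho(v,w)$. An average lies between its extreme terms and $\psi$ is monotone, so the same holds for $\psi(P(A_v,A_w))$. Replacing $P$ by $N$ changes this value by at most $r/\ell_p$. $\square$
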